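# A SHORT PROOF OF THE DETECTION THRESHOLD FOR THE COMMON-LINES EIGENVECTOR METHOD IN CRYO-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvector method of Singer and Shkolnisky estimates the orientations of $N$ cryo-EM images from the top three eigenvectors of a matrix built from their common lines. In their model the orientations are independent and uniform, and each common line is, independently, correct with probability $p$ and uniformly random otherwise. Their main result is that, for large $N$, the top three eigenvalues separate from the rest of the spectrum when $p>6\sqrt2/(5\sqrt N)$. We give a short proof that uses no harmonic analysis and no theorem on deformed random matrices. The clean matrix is handled by a row-sum bound, and the noise by a termwise comparison with a Gaussian matrix. The proof works for $p\ge c/\sqrt N$ with any fixed $c>\sqrt2$, and this constant is sharp for the separation. In this range we also show that the estimated rotations are correlated with the true ones. Independently, we obtain the full spectrum of the limiting operator, due to Hadani and Singer, from two elementary integrals.

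**Key words.** Cryo-electron microscopy, common lines, eigenvector method, random matrices, semicircle law.

## 1. Introduction

A cryo-electron microscope records noisy projections of many copies of a molecule, each frozen in an unknown orientation. The Fourier transforms of any two clean projections agree along a line through the origin, and these common lines carry information about the orientations. At realistic noise levels most of them are misidentified, so it matters how few correct lines an algorithm can work with.

Singer and Shkolnisky [1] arranged the common lines of $N$ images in a symmetric $2N\times2N$ matrix and estimated the orientations from its top three eigenvectors. For uniform orientations and independent uniform errors, they concluded that a detection rate above $6\sqrt2/(5\sqrt N)$ is enough. Their argument has two parts.

The first part is the spectral gap $5/12$ of a limiting integral operator. This was proved by Hadani and Singer [2], using isotypic decompositions, two auxiliary operators, raising and lowering operators, and generating functions.

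The second part is the criterion of Péché and of Féral and Péché [3, 4] for a rank-one perturbation of a Wigner matrix to create an outlying eigenvalue. Here the signal has unbounded rank, and the noise depends on the signal and has dependent entries. The extension of the criterion to this setting is asserted in [1] without proof.

The closest rigorous analysis we know of is that of Romanov and Gavish [5], who treat the same kind of errors in group synchronization. Their signal has fixed rank and their blocks are unitary, whereas common lines give blocks of rank one. Bandeira, Cipolloni, Schröder and van Handel [6] locate outliers for very general noise by means of free probability and a universality principle. Combined with [2] and a truncation of the signal, their theory offers another route to the threshold, with much heavier tools.

In this paper we prove the result of [1] directly. The only facts about random matrices that we quote are the semicircle law and the norm bound for the Gaussian orthogonal ensemble.

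Section 2 gives the model and the theorem, and Sections 3–5 contain the whole proof. In Section 3 we subtract a rank-three matrix from the clean matrix and bound the remainder by its row sums. This gives only a crude spectral gap, but the threshold turns out not to depend on the size of the gap. In Section 4 we observe that in complex coordinates a false common line consists of two independent phases, whose moments are dominated by Gaussian moments. In Section 5 we write down the three leading eigenvectors, up to a vanishing error.

Two supplements follow. Section 6 treats the rounding of eigenvectors to rotations. Section 7, on which nothing earlier depends, gives a short derivation of the spectrum found in [2].

Several ideas are borrowed. Bounding a norm by comparing moments with a Gaussian Wigner matrix is the method of Bandeira and van Handel [7]. Applying the resolvent of the noise to the signal is standard for perturbations of finite rank, where the formulas for the outlier and its overlap are well known; see Benaych-Georges and Nadakuditi [8], and Knowles and Yin [9] for isotropic laws. The reduction to noise independent of the signal has a counterpart in [5].

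## 2. The common-lines matrix and the eigenvector method

Let $R_1,\dots,R_N$ be independent and uniform on $\mathrm{SO}(3)$. Write $R_i=(P_i\ \ x_i)$, where $P_i$ is the $3\times2$ matrix of the first two columns and $x_i$ is the viewing direction. The common line of images $i\ne j$ has direction
$$q_{ij}=\frac{x_i\times x_j}{\|x_i\times x_j\|}.$$
Let $s_{ij}$, for ordered pairs $i\neq j$, be uniform on the unit circle of $\mathbb R^2$. Let $\xi_{ij}=\xi_{ji}$ equal $1$ with probability $p$ and $0$ otherwise. Apart from this symmetry, all the $R_i$, $s_{ij}$ and $\xi_{ij}$ are independent.

We define three symmetric $2N\times 2N$ matrices by their $2\times2$ blocks. The diagonal blocks are zero, and for $i\ne j$
$$K_{ij}=P_i^Tq_{ij}q_{ij}^TP_j,\qquad W_{ij}=s_{ij}s_{ji}^T,\qquad S_{ij}=\xi_{ij}K_{ij}+(1-\xi_{ij})W_{ij}.\tag{2.1}$$
Thus $K$ is the clean matrix, $W$ is pure noise, and $S$ is observed. Up to the order of the coordinates, this is the model of [1, Sections 5.1 and 7].

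The true orientations are stored in the $2N\times3$ matrix $U$ with blocks
$$U_i=\sqrt{3/(2N)}\,P_i^T .$$
The eigenvector method estimates $U$ by the matrix $\hat V$ whose columns are orthonormal eigenvectors for the three largest eigenvalues of $S$.

Eigenvalues are listed in decreasing order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $o(1)$ stands for a number or matrix whose norm tends to zero in probability as $N\to\infty$. "With high probability" means with probability tending to one. The semicircle law $\sigma$ has density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$, and $\sigma(f)=\int f\,d\sigma$.

**Theorem 2.1.** *In the model (2.1), let $p=p_N\in(0,1]$ satisfy*
$$\frac{\sqrt{2/N}}{p}\longrightarrow\eta\in[0,\infty),\qquad\text{and put}\qquad H=\frac{2}{pN}\,S .$$

*(a) If $\eta<1$, then with $\rho=\max(\eta,5/6)$,*
$$\lambda_k(H)=1+\eta^2+o(1)\quad(k=1,2,3),\qquad \lambda_4(H)\le\rho+\frac{\eta^2}{\rho}+o(1).\tag{2.2}$$
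*Moreover, there is a random orthogonal $3\times3$ matrix $O$ such that*
$$U^T\hat VO=\sqrt{1-\eta^2}\;I+o(1).\tag{2.3}$$

*(b) If $\eta\ge1$, then $\lambda_k(S)=(1+o(1))\sqrt{2N}$ for every fixed $k$.*

*(c) If $p\to0$, the empirical eigenvalue distribution of $\sqrt{2/N}\,S$ converges weakly in probability to $\sigma$.*

The edge $\sqrt{2N}$ of the semicircle corresponds to $2\eta$ on the scale of $H$. In case (a),
$$2\eta\le\rho+\eta^2/\rho\le1+\eta^2-(1-\rho)^2 .$$
By passing to subsequences, the top three eigenvalues therefore separate for every sequence $p\ge c/\sqrt N$ with fixed $c>\sqrt2$.

In particular, suppose that $p\ge(1-o(1))\,6\sqrt2/(5\sqrt N)$. Every limit point $\eta$ is then at most $5/6$, and so
$$\lambda_3(S)-\max\{\lambda_4(S),\sqrt{2N}\}\ge\Big(\frac1{72}-o(1)\Big)pN .\tag{2.4}$$
Also, all singular values of $U^T\hat V$ are at least $\sqrt{11}/6-o(1)$. This is the result of [1] in quantitative form.

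## 3. The spectral gap of the clean matrix

Put
$$M=\frac2N K,\qquad L=M-UU^T .$$
Each off-diagonal block of $K$ has Frobenius norm one. Hence $\|M\|_F\le2$, and since $\|U\|_F^2=3$, also $\|L\|_F\le5$.

**Lemma 3.1.** *We have*
$$U^TU=I+o(1),\qquad MU=U+o(1),\qquad\|L\|\le\tfrac56+o(1),\qquad\|M\|\le1+o(1).$$

*Proof.* The first claim is the law of large numbers for $U^TU=\frac3{2N}\sum_i(I-x_ix_i^T)$.

The second is the finite form of a calculation in [1, Section 6]. Since $P_jP_j^Tq_{ij}=q_{ij}$,
$$(MU)_i=U_i\cdot\frac2N\sum_{j\ne i}q_{ij}q_{ij}^T .$$
Given $R_i$, the $q_{ij}$ are independent and uniform on the unit circle of $x_i^\perp$, so $2q_{ij}q_{ij}^T$ has mean $P_iP_i^T$. As $U_iP_iP_i^T=U_i$, it follows that $\mathbb E\|MU-U\|_F^2=O(1/N)$.

For the third claim, let $i\neq j$ and $q=q_{ij}$. Then
$$L_{ij}=\frac1{2N}P_i^T(4qq^T-3I)P_j .$$
In the orthonormal bases $(q,\,x_i\times q)$ and $(q,\,x_j\times q)$ of the two image planes, this block is $\frac1{2N}\operatorname{diag}(1,\,-3\,x_i\cdot x_j)$. Also $\|L_{ii}\|=\frac3{2N}$. From
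$$|v^TLv|\le\tfrac12\sum_{i,j}\|L_{ij}\|\,(\|v_i\|^2+\|v_j\|^2)$$
we obtain
$$\|L\|\le\max_i\sum_j\|L_{ij}\|=\max_i\frac1{2N}\sum_{j}\max(1,\,3|x_i\cdot x_j|).$$
Given $x_i$, the numbers $|x_i\cdot x_j|$ with $j\ne i$ are independent and uniform on $[0,1]$. By Hoeffding's inequality and a union bound over $i$, the right side tends in probability to
$$\frac12\int_0^1\max(1,3t)\,dt=\frac56 .$$

Finally, up to $o(1)$, the symmetric matrix $M$ is the direct sum of the identity on the range of $U$ and the compression of $L$ to the orthogonal complement. This gives the last claim. ∎

## 4. False common lines and the semicircle law

Let $n=2N$ and $Z=\sqrt{2/N}\,W$. We compare $Z$ with the $n\times n$ Gaussian orthogonal ensemble $\Gamma$. This is the symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ above it.

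Let $m_k$ be the $k$th moment of $\sigma$. The odd moments vanish, and $m_{2r}$ is the number of rooted plane trees with $r$ edges. We use two classical facts:
$$\tfrac1n\operatorname{tr}\Gamma^k\to m_k\ \text{ in }L^2,\qquad\qquad\mathbb P(\|\Gamma\|\ge2+t)\le2e^{-nt^2/4}\quad(t>0).\tag{4.1}$$
They can be found in [10, Section 2.1] and [11, Theorem II.11], respectively.

These facts imply that, for fixed $k$,
$$w^*\Gamma^kw\to m_k\ \text{ in }L^2,\quad\text{uniformly over unit vectors }w\in\mathbb C^n.\tag{4.2}$$
Indeed, splitting $w$ into real and imaginary parts reduces this to real $w$. By orthogonal invariance we may then take $w$ uniform on the sphere. Given $\Gamma$, the quadratic form has mean $\frac1n\operatorname{tr}\Gamma^k$ and variance at most $2\|\Gamma\|^{2k}/n$.

**Lemma 4.1.** *We have $\|Z\|\le2+o(1)$. Moreover, for every bounded continuous $f:\mathbb R\to\mathbb R$ there are numbers $\varepsilon_N\to0$ such that*
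$$\mathbb E\,\big\|A^Tf(Z)B-\sigma(f)A^TB\big\|_F^2\le\varepsilon_N\|A\|_F^2\|B\|_F^2\tag{4.3}$$
*for all deterministic real matrices $A,B$ with $n$ rows.*

*Proof.* Identify each image plane with $\mathbb C$, and pass to the unitary coordinates $(\zeta,\bar\zeta)/\sqrt2$. A tilde will denote a vector or matrix in these coordinates. A real $2\times2$ block acts as $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$ and becomes
$$\begin{pmatrix}\alpha&\beta\\ \bar\beta&\bar\alpha\end{pmatrix}.$$
If $s_{ij}=e^{\mathrm i\phi}$ and $s_{ji}=e^{\mathrm i\psi}$, then the block $Z_{ij}$ has
$$\alpha=n^{-1/2}e^{\mathrm i(\phi-\psi)},\qquad\beta=n^{-1/2}e^{\mathrm i(\phi+\psi)} .$$
The two phases are independent and uniform.

For an off-diagonal block of $\Gamma$, the numbers $\alpha,\beta$ are independent circular complex Gaussians with $\mathbb E|\alpha|^2=\mathbb E|\beta|^2=1/n$. For a diagonal block they are independent centered Gaussians, with $\alpha$ real and $\beta$ circular, so all their mixed moments are nonnegative.

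Off the diagonal, $\mathbb E\,\alpha^r\bar\alpha^s$ equals $\delta_{rs}n^{-r}$ for $Z$ and $\delta_{rs}\,r!\,n^{-r}$ for $\Gamma$, and the same holds for $\beta$. By independence, every product of entries satisfies
$$0\le\mathbb E\prod_t\tilde Z_{a_tb_t}\le\mathbb E\prod_t\tilde\Gamma_{a_tb_t}.\tag{4.4}$$

For even $k$, (4.4) and the tail bound in (4.1) give
$$\mathbb E\|Z\|^k\le\mathbb E\operatorname{tr}Z^k\le\mathbb E\operatorname{tr}\Gamma^k\le n\big(2+C\sqrt{k/n}\big)^k$$
with an absolute constant $C$. Markov's inequality with $k\sim\sqrt n$ proves the norm bound.

Now fix $k$ and a real unit vector $u$. Let $w$ be the vector of absolute values of the entries of $\tilde u$. Expanding the square and using (4.4) and (4.2),
$$\mathbb E(u^TZ^ku)^2\le\mathbb E(w^*\tilde\Gamma^kw)^2=m_k^2+o(1).\tag{4.5}$$

The law of $Z$ is unchanged by permuting the images and by an orthogonal change of coordinates in any one image. Hence $\mathbb EZ^k$ is a multiple of the identity, and $\mathbb E\,u^TZ^ku$ equals any diagonal entry of $\mathbb E\tilde Z^k$. This entry is a sum over closed walks, with nonnegative terms by (4.4). For $k=2r$, keep only the walks that go around a plane tree with $r$ edges whose vertices belong to distinct images. There are $m_{2r}(n-2)(n-4)\cdots(n-2r)$ such walks, and each contributes $n^{-r}$. Thus, for both parities of $k$,
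$$\mathbb E\,u^TZ^ku\ge m_k-o(1).\tag{4.6}$$
Since $m_k\ge0$, (4.5) and (4.6) give $\mathbb E(u^TZ^ku-m_k)^2\to0$, uniformly in $u$.

Approximate $f$ uniformly by polynomials on $[-3,3]$, which contains the spectrum of $Z$ with high probability. We find that $u^Tf(Z)u\to\sigma(f)$ in probability, uniformly in $u$. The convergence also holds in $L^2$ because $f$ is bounded. Polarization gives (4.3) when $A$ and $B$ are single columns, and summing over pairs of columns gives the general case. ∎

The ranks of $A$ and $B$ play no role in (4.3). This is why we will not need to diagonalize or truncate the clean matrix.

Applying (4.3) to the coordinate vectors and averaging shows that $\frac1n\operatorname{tr}f(Z)\to\sigma(f)$ in probability. Also
$$\frac1n\,\mathbb E\big\|\sqrt{2/N}\,S-Z\big\|_F^2\le4p .$$
Theorem 2.1(c) now follows from the Hoffman–Wielandt inequality.

## 5. The threshold probability

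### 5.1. Separating signal from noise

By (2.1),
$$S=pK+(1-p)W+D,\qquad D_{ij}=(\xi_{ij}-p)(K_{ij}-W_{ij}).$$
Expand $\mathbb E\operatorname{tr}D^6$ over closed walks on the images, averaging first over the $\xi_{ij}$. A walk contributes only if it uses each of its edges at least twice. It then has $e\le3$ distinct edges and at most $e+1$ vertices, and it contributes $O(p^e)$. Since $1/p=O(\sqrt N)$,
$$\mathbb E\Big(\frac{\|D\|}{pN}\Big)^6\le\frac{C}{(pN)^6}\sum_{e=1}^3N^{e+1}p^e=O(N^{-1/2}).$$
Consequently
$$H=M+\eta Z+o(1),\tag{5.1}$$
where $Z$ is independent of $(M,U,L)$.

### 5.2. Upper bounds on the eigenvalues

For $r>\eta$, choose a bounded continuous function $f_r$ that equals $(r+\eta^2/r-\eta t)^{-1}$ for $t$ in a neighborhood of $[-2,2]$. Put $G_r=f_r(Z)$. By Lemma 4.1, with high probability
$$G_r=\big((r+\eta^2/r)I-\eta Z\big)^{-1}\succ0 .$$
For $0\le\tau<1$, the coefficients of $(1-\tau t+\tau^2)^{-1}$ as a power series in $\tau$ are the Chebyshev polynomials $1,\,t,\,t^2-1,\dots$, which are orthonormal for $\sigma$. Taking $\tau=\eta/r$ gives
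$$\sigma(f_r)=\frac1r,\qquad\sigma(f_r^2)=\frac1{r^2-\eta^2}.\tag{5.2}$$

**Lemma 5.1.** *Let $A$ be a symmetric random matrix independent of $Z$, with $\|A\|_F$ bounded by a constant and $\|A\|\le a+o(1)$. For every fixed $r>\max(a,\eta)$, with high probability*
$$\lambda_1(A+\eta Z)<r+\eta^2/r .$$

*Proof.* By (4.3), applied conditionally on $A$, and by (5.2), we have $A^kG_rA=r^{-1}A^{k+1}+o(1)$ for each fixed $k\ge1$. Induction gives
$$(AG_r)^k=r^{1-k}A^kG_r+o(1).$$
Since $a<r$ and $\|G_r\|\le\|f_r\|_\infty$, we can fix $k$ so large that this matrix has norm less than one with high probability. All eigenvalues of $AG_r$ then have modulus less than one, and so do those of the similar matrix $G_r^{1/2}AG_r^{1/2}$. Hence $A\prec G_r^{-1}$, which is the claim. ∎

If $\eta\ge1$, take $A=M$ and $a=1$, and let $r\downarrow\eta$. By (5.1), $\lambda_1(H)\le2\eta+o(1)$. Part (c) gives the matching lower bound for every fixed $\lambda_k(H)$. This proves (b).

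If $\eta<1$, take $A=L$ and $a=5/6$, and let $r\downarrow\rho$. Since $M-L$ has rank at most three,
$$\lambda_4(H)\le\lambda_1(L+\eta Z)+o(1)\le\rho+\eta^2/\rho+o(1).\tag{5.3}$$

### 5.3. The top three eigenvectors

Let $\eta<1$, and put $z=1+\eta^2$ and $G=G_1$. By (5.1), (4.3), (5.2) and Lemma 3.1,
$$(zI-H)GU=U-MGU+o(1)=U-MU+o(1)=o(1).\tag{5.4}$$
Normalize by setting $V=\sqrt{1-\eta^2}\,GU$. Applying (4.3) to $f_1^2$ and to $f_1$ gives
$$V^TV=I+o(1),\qquad U^TV=\sqrt{1-\eta^2}\,I+o(1).\tag{5.5}$$

By (5.3), with high probability all but the top three eigenvalues of $H$ lie at least a fixed distance below $z$. So (5.4) forces $V=\hat V\hat V^TV+o(1)$. By (5.5), the $3\times3$ matrix $\hat V^TV$ is then within $o(1)$ of an orthogonal matrix $O$, and
$$\hat VO=\sqrt{1-\eta^2}\,GU+o(1).\tag{5.6}$$
Now (5.4) reads $(zI-H)\hat V=o(1)$, so the top three eigenvalues tend to $z$. The second identity in (5.5) becomes (2.3). This completes the proof of Theorem 2.1. ∎

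## 6. From eigenvectors to rotations

Call a $3\times2$ matrix with orthonormal columns a *frame*. Let $\hat P_i$ be a frame nearest to $\hat V_i^T$ in the Frobenius norm. The estimated rotation is obtained by appending the cross product of its columns.

In [1] the cross product is appended before rounding, with the same outcome. Indeed, if $\hat V_i^T=\hat P_iT$ is a polar decomposition, then appending the cross product to $\hat V_i^T$ gives the estimated rotation times $\operatorname{diag}(T,\det T)$.

Common lines cannot determine a global rotation or the handedness, so we measure the error by
$$\mathrm{MSE}=\min_{O\in\mathrm O(3)}\frac1N\sum_i\|O^T\hat P_i-P_i\|_F^2 .$$
For estimates independent of the true rotations, this tends to $4$.

**Corollary 6.1.** *Under the assumptions of Theorem 2.1(a), there is $\delta=\delta(\eta)>0$ such that*
$$\mathrm{MSE}\le\min(8\eta^2,\,4-\delta)+o(1).$$

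*Proof.* Take $O$ from (5.6). The frame $Q_i=O^T\hat P_i$ is nearest to every positive multiple $X$ of $(\hat VO)_i^T$, and so $\|Q_i-P_i\|_F\le2\|X-P_i\|_F$. Choosing the multiple $\sqrt{2N(1-\eta^2)/3}$ and using (2.3),
$$\mathrm{MSE}\le\tfrac83\big\|\sqrt{1-\eta^2}\,\hat VO-U\big\|_F^2=8\eta^2+o(1).$$

For the second bound, let $h(X)=\max_Q\langle Q,X\rangle$, where $Q$ ranges over frames and the inner product is the Frobenius one. This function is $\sqrt2$-Lipschitz, and the maximizers are the nearest frames.

By (4.3), $\mathbb E\|G_{ii}-I\|_F^2\le4\varepsilon_N$. Hence (5.6) shows that a positive multiple of $(\hat VO)_i^T$ has the form
$$X_i=P_i+Y_i+e_i,\qquad Y_i=\sum_{j\ne i}P_jG_{ji},\qquad\frac1N\sum_i\|e_i\|_F^2=o(1).$$
Since $\langle Q_i,P_i\rangle=h(X_i)-\langle Q_i,Y_i+e_i\rangle$, we get
$$\frac1N\sum_i\langle Q_i,P_i\rangle\ge\Psi-o(1),\qquad\Psi=\frac1N\sum_i\big(h(P_i+Y_i)-h(Y_i)\big).\tag{6.1}$$

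For a uniform random frame $P$, the continuous function $\gamma(Y)=\mathbb E\,h(P+Y)-h(Y)$ is strictly positive. To see this, let $Q$ be a maximizer for $Y$ and let $\nu$ be a unit normal to its columns. Almost surely $\nu^T(P+Y)\ne0$, and then tilting a column of $Q$ toward $\pm\nu$ increases $\langle Q,P+Y\rangle$. Thus $h(P+Y)>\langle Q,P+Y\rangle$ almost surely, and the right side has mean $h(Y)$.

Now condition on $Z$. Then $Y_i$ is independent of $P_i$, and
$$\mathbb E\big[\|Y_i\|_F^2\mid Z\big]=\sum_{j\ne i}\|G_{ji}\|_F^2\le2\|f_1\|_\infty^2 .$$
So $Y_i$ lies in the ball of radius $2\|f_1\|_\infty$ with conditional probability at least $1/2$. If $\delta>0$ is the minimum of $\gamma$ on that ball, then $\mathbb E[\Psi\mid Z]\ge\delta/2$.

Since $\|G\|$ is bounded, $\Psi$ is an $O(N^{-1/2})$-Lipschitz function of $(R_1,\dots,R_N)$. The tensorized Poincaré inequality bounds the variance of an $\ell$-Lipschitz function on $\mathrm{SO}(3)^N$ by $C\ell^2$, with $C$ independent of $N$ (see [12]). Therefore $\Psi\ge\delta/2-o(1)$. The claim follows from (6.1) and $\|Q_i-P_i\|_F^2=4-2\langle Q_i,P_i\rangle$. ∎

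## 7. The spectrum of the limiting operator

The block $K_{ij}$ in (2.1) is a function $K(R_i,R_j)$ of two rotations. It defines the self-adjoint operator
$$(\mathcal Kf)(R)=\int_{\mathrm{SO}(3)}K(R,R')f(R')\,dR'$$
on $L^2(\mathrm{SO}(3);\mathbb R^2)$. Here and below, invariant measures have total mass one.

The following theorem contains the statements of [1] on the spectrum of the clean matrix. Its first part is due to Hadani and Singer [2], from whom we keep the idea of reducing to angular frequency one about the point of evaluation. Its second part is of the type studied by Koltchinskii and Giné [13].

**Theorem 7.1.** *The nonzero eigenvalues of $\mathcal K$ are*
$$\frac{(-1)^{l+1}}{l(l+1)},\quad\text{with multiplicity }2l+1,\qquad l=1,2,\dots$$
*For independent uniform rotations and fixed $k$, the $k$th largest and $k$th smallest eigenvalues of $K/N$ differ from those of $\mathcal K$ by $O(N^{-1/2})$ in probability. In particular, $\lambda_3(K)-\lambda_4(K)=\frac5{12}N+O(\sqrt N)$ in probability.*

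*Proof.* A tangent vector field $F$ on the sphere gives a function $f(R)=P^TF(x)$, where $R=(P\ \ x)$. This map is an isometry, and on such functions $\mathcal K$ acts as
$$(\mathcal CF)(x)=\int_{S^2}q\,\big(q\cdot F(y)\big)\,dy,\qquad q=\frac{x\times y}{\|x\times y\|}.$$
Let $g$ be a spherical harmonic of degree $l\ge1$. Write $\nabla g$ for its tangential gradient, and put $Jg(y)=y\times\nabla g(y)$. We claim that
$$\mathcal C\nabla g=\frac{1-(-1)^l}{2l(l+1)}\,\nabla g,\qquad\mathcal CJg=-\frac{1+(-1)^l}{2l(l+1)}\,Jg.\tag{7.1}$$

Fix $x$, and write $y=\cos\vartheta\,x+\sin\vartheta\,u(\varphi)$, where $u(\varphi)$ runs around the unit circle of $x^\perp$ with $u'=x\times u$. Then
$$q=x\times u,\qquad q\cdot\nabla g=\frac{\partial_\varphi g}{\sin\vartheta},\qquad q\cdot Jg=\partial_\vartheta g .$$
Since $q$ has frequency one in $\varphi$, only the frequency-one part of $g$ contributes to the left sides of (7.1) at $x$. The same is true of $\nabla g(x)$. So we may assume that
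$$g=(a\cdot u)\sin\vartheta\,\mathcal P_l'(\cos\vartheta),\qquad a\perp x,$$
where $\mathcal P_l$ is the Legendre polynomial. In this case $\nabla g(x)=\mathcal P_l'(1)\,a=\frac12l(l+1)\,a$.

The averages over $\varphi$ of $q\,(a\cdot q)$ and $q\,(a\cdot u)$ are $a/2$ and $(x\times a)/2$. The remaining measure is $\frac12\sin\vartheta\,d\vartheta$. Integrating by parts in the second line below, we find
$$\mathcal C\nabla g(x)=\frac a4\int_{-1}^1\mathcal P_l'(t)\,dt=\frac{1-(-1)^l}4\,a,$$
$$\mathcal CJg(x)=-\frac{x\times a}4\int_{-1}^1t\,\mathcal P_l'(t)\,dt=-\frac{1+(-1)^l}4\,x\times a .$$
This proves (7.1).

Using $\nabla g$ for odd $l$ and $Jg$ for even $l$, we obtain each listed eigenvalue with multiplicity at least $2l+1$. The sum of the squares of all eigenvalues of $\mathcal K$ is $\iint\|K(R,R')\|_F^2\,dR\,dR'=1$. On the other hand,
$$\sum_{l=1}^m\frac{2l+1}{l^2(l+1)^2}=1-\frac1{(m+1)^2}.\tag{7.2}$$
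Letting $m\to\infty$ shows that the list is complete.

For the finite matrix, fix $m$. Take orthonormal eigenfunctions for the listed eigenvalues with $l\le m$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Let the columns of $\Phi$ consist of the values of the eigenfunctions at $R_1,\dots,R_N$, divided by $\sqrt N$. The kernel and the eigenfunctions are bounded, so a variance calculation as in Lemma 3.1 gives, in probability,
$$\Phi^T\Phi=I+O(N^{-1/2}),\qquad(K/N)\Phi=\Phi\Lambda+O(N^{-1/2}).$$
Thus, in a suitable orthonormal basis, $K/N$ is within $O(N^{-1/2})$ of $\Lambda\oplus T$, where $T$ is the compression of $K/N$ to the orthogonal complement of the range of $\Phi$.

Since $\|K/N\|_F\le1$, (7.2) gives $\|T\|_F\le1/(m+1)+o(1)$. Choose $m$ so that $1/(m+1)$ is smaller than the modulus of the eigenvalue of $\mathcal K$ in question. Weyl's inequality finishes the proof. ∎

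## 8. Summary and discussion

For uniform orientations and independent uniform errors, the stability of the eigenvector method follows from the row-sum bound of Section 3, the moment comparison (4.4), and the identity (5.4). The exact gap $5/12$, from which the constant $6\sqrt2/5$ was derived, is not needed. That constant is sufficient, and the top three eigenvalues in fact leave the semicircle at $p\sim\sqrt{2/N}$. For $p\ge c/\sqrt N$ with fixed $c>\sqrt2$, they are asymptotic to $pN/2+1/p$.

These results are asymptotic in $N$ and concern the model (2.1). Below the threshold we have shown that no eigenvalue separates at the upper edge, which does not rule out recovery by other methods. We make no claim about the semidefinite relaxation of [1], or about the dependent errors that arise when common lines are detected in actual images.
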